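\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Ih{\hat{I}}
\def\It{\tilde{I}}
\def\id{\mathrm{id}}

\begin{document}

\title{A short proof of linear separability\\ in the Radon-CDT space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Radon cumulative distribution transform (Radon-CDT) is used in image
classification because it makes certain image classes linearly separable.
Kolouri, Park, and Rohde proved this for classes generated by a convex group of
deformations, in the sense that the transformed classes have disjoint convex
hulls. Here we derive their theorem from one identity: an explicit affine map
sends one transformed class onto the group and the other onto a different coset.
By a separate and longer argument we also show that, under the same hypotheses,
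one hyperplane strictly separates the two classes in their entirety.
\end{abstract}

\section{Introduction}

Recognizing a pattern that has been displaced or deformed is a basic task in
image analysis. Linear classifiers are poorly suited to it, since the deformed
copies of an image rarely form a convex set. Transforms based on optimal
transport address this by recording where the intensity of an image is located
\cite{survey}. The Radon-CDT of Kolouri, Park, and Rohde \cite{kpr} is one of
them. It applies the one-dimensional cumulative distribution transform (CDT) of
Park et al.\ \cite{park} to every projection of an image.

The main theorem of \cite{kpr} concerns two classes generated from two mother
images by a convex group of deformations. Its proof equates two arbitrary convex
combinations of transformed images and reaches a contradiction through a diagram
of transport maps. Later authors found a cleaner route. Shifat-E-Rabbi et al.\
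\cite[Lemma IV.1, Remark IV.2]{shifat} used the composition property of
\cite{park} to show that each transformed class is convex, and the injectivity
of the transform to keep disjoint classes disjoint. Aldroubi et al.\
\cite{aldroubi} observed that a group of deformations partitions the signals,
which supplies the disjointness. Beckmann et al.\ \cite[Theorem 3.4]{beckmann}
gave a complete argument of this kind for one projection angle and finite
samples. Parallel results for linear optimal transport appear in
\cite{moos,khurana}.

This route is the simplest earlier one that we know. It establishes four facts in
turn: the composition property, convexity of the transformed classes,
disjointness of the image classes, and injectivity of the transform. In this
paper we replace the four by a single computation, which cancels the template
and one mother image and leaves only a group and its coset. The proof does not
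invert the transform, show that the deformations act as a group on images, or
manipulate convex combinations of transport maps. We note that it rests on the
same change of variables as all the earlier proofs, and that a mother image was
already used as a reference in \cite[Theorem 15]{khurana}. The gain is a shorter
deduction, and it is a modest one, because the earlier route is not long.

Disjoint convex hulls guarantee a hyperplane for every finite training set. In
infinite dimensions they do not guarantee one hyperplane for the entire classes,
which is another natural reading of the statement in \cite{kpr}. We prove this
stronger reading too. To our knowledge it has not been proved before for a
general convex group. The short proof does not depend on it.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:sep} states the
results, Section \ref{sec:ex} illustrates them, and Section \ref{sec:con}
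concludes. The short proof is Appendix \ref{app:main}, and the stronger statement
is proved in Appendices \ref{app:six} and \ref{app:whole}.

\section{Preliminaries}
\label{sec:prelim}

We first recall the two transforms in a form suited to the proof. Functions of
$(t,\theta)\in\R\times[0,\pi]$ are always composed and inverted in $t$, with
$\theta$ fixed. Thus $(u\circ v)(t,\theta)=u(v(t,\theta),\theta)$ and
$\id(t,\theta)=t$.

\subsection{The Radon transform}

An image is a probability density $I$ on $\R^2$. Let
$e_\theta=(\cos\theta,\sin\theta)$. The Radon transform, or sinogram,
$\Ih(\cdot,\theta)$ is the density of $x\cdot e_\theta$ when $x$ has density $I$.
Its cumulative distribution is
\begin{equation}
F_I(t,\theta)=\int_{-\infty}^{t}\Ih(\tau,\theta)\,d\tau
=\int_{x\cdot e_\theta\le t}I(x)\,dx .
\end{equation}
By dominated convergence $F_I$ is continuous in $(t,\theta)$. All sinograms below
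are positive almost everywhere in $t$. Hence $F_I(\cdot,\theta)$ is an increasing
bijection from $\R$ onto $(0,1)$, and $F_I^{-1}$ is continuous as well.

\subsection{The Radon-CDT}

Fix a positive template image $I_0$, and choose the density $\Ih_0$ to be finite
and positive everywhere. The Radon-CDT of $I$ is $(f-\id)\sqrt{\Ih_0}$, where $f$
solves $F_I\circ f=F_{I_0}$ \cite{kpr}. In other words,
\begin{equation}
\It=\big(F_I^{-1}\circ F_{I_0}-\id\big)\sqrt{\Ih_0}.
\label{eq:def}
\end{equation}

\section{Linear separability in the Radon-CDT space}
\label{sec:sep}

Here we recall the generative model of \cite{kpr} and state the two forms of
separability.

\subsection{The generative model}

A deformation is a continuous function $h(t,\theta)$ that, for each $\theta$, is
an increasing, locally absolutely continuous bijection of $\R$. Let $\C$ be a
nonempty set of deformations and let $p_0,q_0$ be positive mother images. The
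classes $\P=\{p_h\mid h\in\C\}$ and $\Q=\{q_h\mid h\in\C\}$ consist of images
with sinograms
\begin{equation}
\hat p_h=(\partial_t h)\,(\hat p_0\circ h),\qquad
\hat q_h=(\partial_t h)\,(\hat q_0\circ h).
\label{eq:model}
\end{equation}
As in \cite{kpr}, it is part of the model that these are sinograms of images. We
write $\tilde\P$ and $\tilde\Q$ for the transformed classes. The hypotheses are
\begin{enumerate}[i)]
\item $\C$ is closed under inversion,
\item $\C$ is convex,
\item $\C$ is closed under composition,
\item $\hat p_h\neq\hat q_0$ for every $h\in\C$.
\end{enumerate}

\subsection{Separation of the convex hulls}

The following is the theorem of \cite{kpr}, with linear separability understood
exactly as in the proof given there.

{\bf Theorem 1.} {\it Under conditions i)--iv), the convex hulls of $\tilde\P$
and $\tilde\Q$ are disjoint, for every template $I_0$.}

For a proof, see Appendix \ref{app:main}. The idea is to view the transform space
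through the affine map
\begin{equation}
Au=\Big(\id+u\big/\sqrt{\Ih_0}\Big)\circ F_{I_0}^{-1}\circ F_{q_0},
\label{eq:A}
\end{equation}
under which the two classes become $\C$ and a coset of $\C$.

The usual consequence for training data follows at once. Two nonempty finite
samples of square integrable transforms, one from each class, have disjoint
compact convex hulls. The perpendicular bisector of a shortest segment joining
the hulls separates the samples with a positive margin.

\subsection{Separation of the entire classes}

To pass from finite samples to entire classes we use the fact that images are
nonnegative. This restricts $\C$ severely.

{\bf Proposition (six values).} {\it Under conditions i) and iii), there are six
points $(t,\theta)$ such that two members of $\C$ that agree at these points are
equal.}

For a proof, see Appendix \ref{app:six}. In particular, a convex group $\C$ has
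dimension at most six. A nearest point argument then gives the stronger form of
separability.

{\bf Theorem 2.} {\it Under conditions i)--iv), for every template $I_0$ there
are a linear functional $T$ and a number $c$ such that
\begin{equation}
T(\tilde q)<c<T(\tilde p)\qquad\forall p\in\P,\ \forall q\in\Q .
\label{eq:strict}
\end{equation}
If the transforms lie in $L^2(\R\times[0,\pi])$, then $T$ can be taken continuous
on that space.}

For a proof, see Appendix \ref{app:whole}.

\section{Examples}
\label{sec:ex}

In this section we show that Theorem 2 cannot be given a margin, and that it does
not follow from convexity alone.

{\bf Scaling.} Let $\C=\{\beta\,\id\mid\beta>0\}$. By \eqref{eq:def}, the
transformed classes are two open rays issuing from $-\id\sqrt{\Ih_0}$. They
satisfy \eqref{eq:strict}, but the distance between them is zero.

{\bf Sinograms without images.} Let $p_0$ and $q_0$ be centered isotropic
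Gaussians with standard deviations $1$ and $2$. Let $\C$ consist of the odd,
increasing, piecewise linear bijections of $t$ that equal $\id$ outside a bounded
interval. Conditions i)--iv) hold and the functions in \eqref{eq:model} are
positive and normalized. Appendix \ref{app:main} uses only sinograms, so the
convex hulls are disjoint. Now take $h_n\in\C$ with $h_n(t)=t/2$ on $[-n,n]$ and
$|h_n(t)|\le|t|$ everywhere. By \eqref{eq:coset} and \eqref{eq:iso} below and
dominated convergence, the transforms generated from $q_0$ by $h_n^{-1}$ converge
in $L^2$ to $\tilde p_0$. No continuous $T$ can therefore satisfy
\eqref{eq:strict}. This is consistent with Theorem 2, since by the Proposition
some of these sinograms do not come from nonnegative images.

\section{Summary and discussion}
\label{sec:con}

We reduced the separability theorem of \cite{kpr} to the fact that a convex group
and another of its right cosets are disjoint convex sets. The template plays no
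role because the map \eqref{eq:A} cancels it. We also showed that one hyperplane
separates the entire classes. That argument is longer, and it is the only place
where nonnegativity of the images is needed.

Translations and isotropic scalings form a convex group of dimension three, and
we do not know whether every convex group allowed by the model is contained in
it. Aldroubi et al.\ \cite{aldroubi} proved a rigidity statement of this type for
linear optimal transport, under the different assumption that the composition
property holds for all signals.

\section{Appendix}

\subsection{Separation of the convex hulls}
\label{app:main}

\begin{proof}[Proof of Theorem 1]
Let $k=F_{p_0}^{-1}\circ F_{q_0}$. Integrating \eqref{eq:model} in $t$ gives
$F_{p_h}=F_{p_0}\circ h$ and $F_{q_h}=F_{q_0}\circ h$, so condition iv) says that
$k\notin\C$. By \eqref{eq:def} and \eqref{eq:A} we have
$A\It=F_I^{-1}\circ F_{q_0}$, and hence
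\begin{equation}
A\tilde q_h=h^{-1},\qquad A\tilde p_h=h^{-1}\circ k .
\label{eq:coset}
\end{equation}
By i) and iii), $\C$ is a group, and $A$ maps $\tilde\Q$ and $\tilde\P$ onto its
distinct cosets $\C$ and $\C\circ k$. These are disjoint, and they are convex by
ii). Since $A$ is affine, it maps the convex hulls of $\tilde\Q$ and $\tilde\P$
into these same disjoint sets.
\end{proof}

\subsection{Six values determine a deformation}
\label{app:six}

We use three standard facts about probability measures on a compact metric space
\cite{bill}. Every sequence has a weakly convergent subsequence. The limit gives
a closed set at least the upper limit of its masses. Weak convergence is
preserved by maps that are continuous almost everywhere for the limit.

\begin{proof}[Proof of the Proposition]
Let $\lambda_\theta$ be the measure $\hat p_0(t,\theta)\,dt$. Choose $R$ so that
$\lambda_{\pi/2}\{|t|>R\}$ is less than both $\lambda_0([0,1])$ and
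$\lambda_0([2,3])$. The six points are $(j,0)$ for $j=0,1,2,3$, and
$(\pm R,\pi/2)$. Since $\C$ is a group, it suffices to show that an $h\in\C$ that
agrees with $\id$ at these points equals $\id$. Write
$h_\theta=h(\cdot,\theta)$.

{\it Limit measures.} For $n\in\mathbb{Z}$, let $\mu_n$ have density
$p_{h^{-n}}$. Its projection at angle $\theta$ is the image of $\lambda_\theta$
under $h_\theta^n$. Compactify the plane to a disc by adding one point for each
oriented direction, and take weak subsequential limits of $\mu_n$ as
$n\to+\infty$ and as $n\to-\infty$. Let $\mu^+$ and $\mu^-$ be their restrictions
to the plane, let $\mu=\mu^++\mu^-$, and let $S$ be the support of $\mu$. By the
choice of the six points, the masses that $\mu_n$ gives to $[0,1]\times[-R,R]$
and $[2,3]\times[-R,R]$ have a positive lower bound. Hence $\mu^+$ gives positive
mass to both rectangles.

Call $\theta\in(0,\pi)$ generic if neither limit has an atom at the two boundary
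points orthogonal to $e_\theta$, and $\mu$ restricted to any line with normal
$e_\theta$ is zero or a point mass. Only countably many angles fail to be
generic, because only countably many lines contain two atoms or carry nonatomic
mass. Away from those two boundary points, $x\mapsto x\cdot e_\theta$ extends
continuously to the disc, with values in $[-\infty,\infty]$. The orbits of
$h_\theta$ are monotone, so they converge in $[-\infty,\infty]$. Thus, for
generic $\theta$ and Borel $B\subset\R$,
\begin{equation}
\mu^\pm\{x\mid x\cdot e_\theta\in B\}
=\lambda_\theta\Big\{t\;\Big|\lim_{n\to\pm\infty}h_\theta^n(t)\in B\Big\}.
\label{eq:lim}
\end{equation}
Finite limits of orbits lie in the closed set of fixed points. So $h_\theta$
fixes $x\cdot e_\theta$ for every $x\in S$ and generic $\theta$.

For distinct $x,z\in S$, let $W_\theta(x,z)$ be the open strip between the lines
through $x$ and $z$ with normal $e_\theta$, and let $m_\theta(x,z)$ be its
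$p_0$-mass. This mass is continuous in the direction of the lines, and it
vanishes exactly when they coincide. Orbits do not cross fixed points. Hence, for
generic $\theta$ at which the two lines differ, \eqref{eq:lim} gives
\begin{equation}
\mu^\pm\big(W_\theta(x,z)\big)\le m_\theta(x,z)
\le\mu^\pm\big(\overline{W_\theta(x,z)}\big).
\label{eq:strip}
\end{equation}
Letting $e_\theta$ approach a normal of the line $xz$, we see that the open
segment between any two points of $S$ has no $\mu$-mass. Therefore $\mu$
restricted to any line is carried by at most two points.

{\it If $\mu$ has an atom, it is purely atomic.} Let $x$ be an atom, let
$z\in S\setminus\{x\}$, and let $L$ be the line $xz$. Suppose that another line
$L'$ through $x$, with normal $e_{\theta'}$, contains a point
$z'\in S\setminus\{x\}$. Tilting $L'$ slightly in the appropriate sense puts $z$
and $z'$ on opposite sides of it, so that $x\in W_\theta(z,z')$. Applying
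\eqref{eq:strip} and letting the tilt tend to zero through generic angles gives
\begin{equation*}
\mu\{x\}\le 2m_{\theta'}(z,z')=2m_{\theta'}(z,x).
\end{equation*}
The right side tends to zero as $L'$ approaches $L$. We conclude that
\begin{itemize}
\item[$(*)$] every line through $x$ that is close to $L$, other than $L$ itself,
meets $S$ only at $x$.
\end{itemize}
The lines joining $x$ to other points of $S$ are thus isolated, and so countable.
They cover $S$, and each carries at most two point masses. Hence $\mu$ is purely
atomic.

{\it The measure $\mu$ has no atom.} Otherwise $\mu^+$ is purely atomic, so it
has an atom in each of the two rectangles. Call these $x$ and $z$, and let $L$ be
the line $xz$. Take a generic $\theta$ for which the sides of $W_\theta(x,z)$
make a small angle $\varepsilon$ with $L$. A point of this strip off $L$ is
joined to $x$ or to $z$ by a line making a nonzero angle less than $\varepsilon$
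with $L$. By $(*)$, applied at $x$ and at $z$, such a point is not in $S$. The
rest of the strip is the open segment $xz$, which has no mass. By
\eqref{eq:strip} and genericity,
\begin{equation*}
0<m_\theta(x,z)\le\mu^-\{x\}+\mu^-\{z\}.
\end{equation*}
So one of the two points, say $x$, is an atom of both $\mu^+$ and $\mu^-$.

For any generic $\theta$, let $B^\pm$ be the set of $t\neq x\cdot e_\theta$ such
that $h_\theta^n(t)\to x\cdot e_\theta$ as $n\to\pm\infty$. By \eqref{eq:lim},
$\lambda_\theta(B^\pm)=\mu^\pm\{x\}>0$. The two sets are disjoint, because orbits
are monotone. If one of them contains $t$, it contains every point strictly
between $t$ and $x\cdot e_\theta$. They therefore lie on opposite sides of
$x\cdot e_\theta$, and one of them lies between the fixed points
$x\cdot e_\theta$ and $z\cdot e_\theta$. This gives
\begin{equation*}
\min\big(\mu^+\{x\},\mu^-\{x\}\big)\le m_\theta(x,z),
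\end{equation*}
which is false when $e_\theta$ is close to a normal of $L$.

{\it Conclusion.} Let $\theta$ be generic. Since $\mu$ has no atom, no line with
normal $e_\theta$ has positive mass. Since $S$ is nonempty, $h_\theta$ has a
fixed point. If $h_\theta$ were not the identity, a maximal open interval without
fixed points would have a finite endpoint. The whole interval would converge to
that endpoint under forward or under backward iteration, and \eqref{eq:lim} would
give a line of positive mass. Thus $h_\theta$ is the identity for all generic
$\theta$, and $h=\id$ by continuity.
\end{proof}

\subsection{Separation of the entire classes}
\label{app:whole}

We use two standard facts about a nonempty convex set $Y$ in a finite-dimensional
Euclidean space \cite{rock}. It has an interior point relative to its affine
hull. If $g$ is the point of $\overline Y$ nearest to a point $a$, then
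$\langle a-g,u-g\rangle\le0$ for all $u\in\overline Y$.

\begin{proof}[Proof of Theorem 2]
Evaluation at the six points is affine and injective on the convex set $\C$, so
$\C$ is finite dimensional. Let $h_0$ be a relative interior point. The linear
bijection $u\mapsto u\circ h_0^{-1}$ maps $\C$ onto itself, so $\id$ is a
relative interior point too.

Suppose first that the transforms lie in $L^2$, and put
$\langle u,v\rangle=\int_0^\pi\!\int_\R uv\,\hat q_0\,dt\,d\theta$. The map
$F_{I_0}^{-1}\circ F_{q_0}$ carries $\hat q_0\,dt$ to $\Ih_0\,dt$, so
\begin{equation}
\|Au-Av\|=\|u-v\|_{L^2}.
\label{eq:iso}
\end{equation}
By \eqref{eq:coset}, the affine hull $E$ of $\C\cup(\C\circ k)$ is then a
finite-dimensional Euclidean space of continuous functions. Convergence in $E$ is
the same as pointwise convergence.

Let $(a,b)$ be either $(k,\id)$ or $(\id,k)$, and put $X=\C\circ a$ and
$Y=\C\circ b$. These are disjoint convex sets of the same dimension. Each
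$h\in\C$ is continuous and $h\circ Y=Y$, so
$h\circ\overline Y\subset\overline Y$. It follows that $a\notin\overline Y$.
Indeed, otherwise $X\subset\overline Y$. Having the same dimension as $Y$, the
set $X$ would contain a nonempty open subset of the affine hull of $Y$, and this
subset of $\overline Y$ would meet $Y$.

Let $g\neq a$ be the point of $\overline Y$ nearest to $a$, and define
$\ell(u)=\langle a-g,u-g\rangle$. Then $\ell\le0$ on $\overline Y$. The function
$h\mapsto\ell(h\circ g)$ is affine and nonpositive on $\C$, and it vanishes at
the relative interior point $\id$. So it vanishes on all of $\C$. Since each
$h\in\C$ is strictly increasing,
\begin{equation*}
\ell(h\circ a)=\langle a-g,\;h\circ a-h\circ g\rangle>0 .
\end{equation*}
Thus $\ell>0$ on $X$ and $\ell\le0$ on $Y$.

Let $\ell_1$ and $\ell_2$ be the functions obtained from $(a,b)=(k,\id)$ and
$(a,b)=(\id,k)$, respectively. Then $\ell_1-\ell_2$ is positive on $\C\circ k$
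and negative on $\C$. By \eqref{eq:coset} and \eqref{eq:iso}, the map
$u\mapsto(\ell_1-\ell_2)(Au)$ is a continuous affine functional on $L^2$ that is
positive on $\tilde\P$ and negative on $\tilde\Q$. Writing it as $T-c$ gives
\eqref{eq:strict}.

Without square integrability, choose finitely many points $(t_i,\theta_i)$ whose
values determine a member of the finite-dimensional space $E$. The same argument
applies with $\langle u,v\rangle=\sum_i u(t_i,\theta_i)v(t_i,\theta_i)$, and $T$
is then a finite linear combination of values of the transform.
\end{proof}

\end{document}
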